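\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Rs}{\mathcal{R}^{*}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}

\begin{document}
\title{The Entire Quadratic Rate-Distortion Region of Two Separately Encoded Memoryless Sources to Within 0.389 Bit per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study separate encoding and joint decoding of correlated memoryless sources under individual mean-square error constraints. Reani and Merhav showed that dithered quantization with Slepian-Wolf coding loses at most 0.754 bit per sample per user, or about 0.5 bit with lattices. This guarantee concerns the sum rate and does not locate the rest of the boundary of the rate region. We prove that, for any two sources of finite variance, the Berger-Tung inner and outer bounds are within 0.389 bit per user along the \emph{entire} boundary. If the distortions may grow by a factor $\alpha\geq1$, the gap is at most $e^{1-\alpha}/2$ nats per user. The codes depend on the source distribution. We show that this is unavoidable, and that with three users the inner bound has no constant gap. For the sum rate of any number of bounded sources, we give universal schemes with common randomness. Their redundancy per user, measured at the distortions they attain, is below 0.389 bit with vector quantizers, and below 0.644 bit with a Hadamard transform followed by dithered scalar quantizers.

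\medskip\noindent
{\bf Index Terms: Multi-terminal source coding, Berger-Tung bounds, constant gap, universal quantization, I-MMSE relation.}
\end{abstract}

\section{Introduction}

Two users observe correlated sources and describe them, without talking to each other, to a decoder that must reproduce each source within a given distortion. The set of rate pairs that make this possible is unknown in general. It is known when both reproductions are lossless \cite{SW}, when one is lossless and the other is not required \cite{AK}, when one source is given to the decoder \cite{WZ}, and, more generally, when one of the two reproductions is lossless \cite{BY}. For the general problem, Berger \cite{Berger} and Tung \cite{Tung} gave single-letter inner and outer bounds. Neither is tight for all distortion measures \cite{WA,WKA}.

Further exact results restrict the source or the distortion. They cover the high-resolution limit \cite{ZB}, Gaussian sources under squared error \cite{Oohama,WTV}, and logarithmic loss \cite{CW}. The last work also bounds the suboptimality of the inner bound for binary sources under Hamming distortion. Recently, Chen, Sun and Xu \cite{CSX} proved that the inner bound is tight for finite-alphabet sources of full support, for regular distortion measures and distortions below a source-dependent threshold.

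Another line of work asks for an approximate answer that is valid for all sources. Ziv \cite{Ziv} proved that a dithered scalar quantizer with entropy coding is within 0.754 bit of the best vector quantizer under squared error (see also \cite{ZF}). Zamir \cite{Zamir} bounded the rate loss in the Wyner-Ziv problem by half a bit, and similar bounds are known for other networks, e.g., \cite{Feng,TD}. The work closest to ours is that of Reani and Merhav \cite{RM}. They combined Ziv's quantizer with Slepian-Wolf coding and obtained a redundancy of 0.754 bit per user, which lattices reduce to about 0.5 bit. They also added a linear estimator at the decoder. This gives a source-dependent bound whose worst case is again 0.754 bit.

The results of \cite{RM} concern the sum rate, and the individual rates on the segment where their scheme attains its least sum rate. They leave open the remaining boundary, where one user's rate is more expensive than the other's. There the cheaper user should act as a helper, and may have to describe details of its source that are irrelevant to its own distortion. A fixed quantizer discards those details, and the resulting loss is unbounded (Theorem \ref{t:nouniv}).

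In this paper, we approximate the whole region. Theorem \ref{t:main} states that, under squared error, the Berger-Tung bounds are within 0.389 bit per user for every memoryless pair of finite variance and all distortion levels. We know of no earlier source-independent bound on the rate gap for the whole quadratic region, with any constant. The proof uses the fact that each auxiliary variable of the outer bound is a valid test channel by itself, although the two together are not. We keep the one that belongs to the cheaper user and replace the other by noisy Gaussian observations of both sources. A common random choice of the signal-to-noise ratio, together with conditional-mean decoding, brings the cost of this replacement below half a bit. For the sum rate of bounded sources no helper is needed, and the method gives universal schemes. Measured at the attained distortions, their constants are 0.389 and 0.644 bit, in place of 0.5 and 0.754. We do not claim that these constants are the best possible.

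Section 2 contains the definitions and the main theorem. The inequality that determines its constant is proved in Section 3. Section 4 presents the universal schemes. Section 5 shows that the main theorem cannot be extended to universal encoders or to three users.

\section{Problem Formulation and Main Result}

Capital letters stand for random variables, and bold letters for blocks of length $n$. Logarithms are natural, and rates are in nats unless bits are specified. We write $\mmse(X|V)=\E\|X-\E[X|V]\|^2$ and $X_S=(X_i)_{i\in S}$. Auxiliary variables take values in standard Borel spaces.

The source emits independent copies of a real vector $X=(X_1,\ldots,X_K)$ with finite variances. No density is assumed. Encoder $i$ maps $\mathbf X_i$ to a message $T_i\in\{1,\ldots,M_i\}$, and the decoder computes $\hat{\mathbf X}_1,\ldots,\hat{\mathbf X}_K$ from all the messages. A point $(R,D)\in[0,\infty)^{2K}$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some code satisfies
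\[
\frac1n\ln M_i\leq R_i+\delta,\qquad \frac1n\E\|\mathbf X_i-\hat{\mathbf X}_i\|^2\leq D_i+\delta,\qquad i=1,\ldots,K.
\]
The achievable points form a closed set $\Rs$.

A \emph{test-channel system} consists of a finite-valued time-sharing variable $Q$, independent of $X$, and of outputs $V=(V_1,\ldots,V_K)$ with conditional law $\prod_iP_{V_i|X_i,Q}$ given $(X,Q)$. It is \emph{finite} if all the $V_i$ have finite alphabets. The Berger-Tung inner bound $\Rin$ is the closure of the set of points for which some finite system satisfies
\begin{align}
\sum_{i\in S}R_i&\geq I(X_S;V_S|V_{S^c},Q),&&\emptyset\neq S\subseteq\{1,\ldots,K\},\label{e:in}\\
D_i&\geq\mmse(X_i|V,Q),&&i=1,\ldots,K.\nonumber
\end{align}
This set is convex, because of $Q$, and it is closed under increasing any coordinate.

For the rest of this section the number of users is $K=2$. The Berger-Tung outer bound $\Rout$ is the closure of the set of points for which there are $W_1,W_2$, forming the Markov chains $W_1-X_1-X_2$ and $X_1-X_2-W_2$, such that
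\begin{equation}\label{e:out}
\begin{gathered}
R_1\geq I(X;W_1|W_2),\qquad R_2\geq I(X;W_2|W_1),\qquad R_1+R_2\geq I(X;W_1,W_2),\\
D_i\geq\mmse(X_i|W_1,W_2),\qquad i=1,2.
\end{gathered}
\end{equation}
Here $W_1$ and $W_2$ need not be conditionally independent given $X$.

For $\alpha>0$, define
\begin{equation}\label{e:c}
c(\alpha)=\frac12\min_{\tau\geq1}\left[\ln\frac{\tau}{\alpha}-1+\frac{\alpha}{\tau}+e^{1-\tau}\right].
\end{equation}

\begin{theorem}\label{t:main}
For every memoryless pair $(X_1,X_2)$ with finite variances and every $\alpha>0$,
\[
(R_1,R_2,D_1,D_2)\in\Rout\quad\Longrightarrow\quad
\big(R_1+c(\alpha),\,R_2+c(\alpha),\,\alpha D_1,\,\alpha D_2\big)\in\Rin.
\]
In particular, with $c=c(1)<0.389$ bit per sample,
\begin{equation}\label{e:sandwich}
\Rin\ \subseteq\ \Rs\ \subseteq\ \Rout\ \subseteq\ \Rin-(c,c,0,0).
\end{equation}
Moreover, $c(\alpha)\leq\frac12e^{1-\alpha}$ for $\alpha\geq1$.
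\end{theorem}

For comparison, the usual argument with a fixed Gaussian test channel \cite{Zamir} bounds the sum-rate redundancy by $\frac12\ln(1+1/\alpha)$ per user. The choice $\tau=1+\alpha$ in (\ref{e:c}) shows that $c(\alpha)$ is always smaller, since $e^{-\alpha}<1/(1+\alpha)$. For $\alpha=4$, for instance, the usual bound is 0.161 bit, whereas $\tau=4.6$ gives $c(4)<0.027$ bit.

The proof uses two lemmas. The first contains the classical bounds of \cite{Berger,Tung}. Since our alphabets are general, we verify it in Appendix B.

\begin{lemma}\label{l:BT}
We have $\Rin\subseteq\Rs\subseteq\Rout$. Furthermore, if $(V_1,V_2)$ is a test-channel system, not necessarily finite, with constant $Q$ and $I(X_i;V_i)<\infty$ for $i=1,2$, then
\begin{equation}\label{e:corner}
\big(I(X_1;V_1|V_2),\ I(X_2;V_2),\ \mmse(X_1|V),\ \mmse(X_2|V)\big)\in\Rin.
\end{equation}
\end{lemma}

For the second lemma, fix $\alpha$ and a minimizer $\tau$ in (\ref{e:c}). Let $\nu$ be the probability measure on $[1,\tau]$ with an atom of mass $e^{1-\tau}$ at $1$ and density $e^{t-\tau}$ on $(1,\tau]$. Given positive numbers $a_i$, put
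\begin{equation}\label{e:Y}
Y_i(t)=\sqrt{ta_i}\,X_i+N_i,
\end{equation}
where the $N_i$ are independent standard Gaussian variables, independent of the source and of the other auxiliary variables.

\begin{lemma}\label{l:gauss}
Let $X=(X_1,\ldots,X_k)$ have finite variances, and let $U,W$ have any joint distribution with $X$. Define
\[
F(t)=I(X;Y(t)|U),\qquad G(t)=\sum_{i=1}^ka_i\,\mmse(X_i|U,Y(t)).
\]
Then
\begin{equation}\label{e:gauss}
\int\Big[F(t)+\frac12G(t)\Big]\nu(dt)\leq I(X;W|U)+\frac{\alpha}{2}\sum_{i=1}^ka_i\,\mmse(X_i|U,W)+k\,c(\alpha).
\end{equation}
\end{lemma}

Lemma \ref{l:gauss} is proved in Section 3. Since $\nu$ depends only on $\alpha$, we may use the lemma for $k=1$ and $k=2$ at the same time.

\begin{proof}[Proof of Theorem \ref{t:main}]
As $\Rin$ is closed, we may assume that (\ref{e:out}) holds for some $W_1,W_2$. Let
\[
p=\big(R_1+c(\alpha),R_2+c(\alpha),\alpha D_1,\alpha D_2\big).
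\]
If $p\notin\Rin$, the separation theorem gives a vector $w$ with $w\cdot p<\inf_{q\in\Rin}w\cdot q$. Its entries are nonnegative, because $\Rin$ is closed under increasing coordinates. The points of $\Rin$ are nonnegative, so the strict inequality survives a small increase of every entry of $w$. It therefore suffices to find, for each strictly positive $w=(\mu_1,\mu_2,\lambda_1,\lambda_2)$, a point $q\in\Rin$ with $w\cdot q\leq w\cdot p$.

By symmetry, assume $\mu_1\geq\mu_2$. Put $U=W_2$ and $J=I(X;W_1|U)$. The chain $X_1-X_2-U$ gives $I(X;W_1,W_2)=I(X_2;U)+J$. Hence, by (\ref{e:out}),
\begin{equation}\label{e:weighted}
\mu_1R_1+\mu_2R_2=\mu_2(R_1+R_2)+(\mu_1-\mu_2)R_1\geq\mu_2I(X_2;U)+\mu_1J.
\end{equation}
In particular, both information terms are finite.

Set $a_i=2\lambda_i/\mu_i$ in (\ref{e:Y}). For $t\in[1,\tau]$, choose
\[
V_1=Y_1(t),\qquad V_2=(U,Y_2(t)).
\]
This is a test-channel system, because $X_1-X_2-U$ and the noises are independent. The informations $I(X_1;V_1)$ and $I(X_2;V_2)\leq I(X_2;U)+I(X_2;Y_2(t))$ are finite. Let $q(t)=(r_1,r_2,d_1,d_2)\in\Rin$ be the point (\ref{e:corner}). Omitting the argument $t$, we have
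\begin{align}
r_1+r_2&=I(X;U,Y_1,Y_2)=I(X_2;U)+I(X;Y_1,Y_2|U),\label{e:r12}\\
r_1&=h(Y_1|U,Y_2)-h(N_1)\leq I(X_1;Y_1|U),\label{e:r1}\\
d_1&=\mmse(X_1|U,Y_1,Y_2)\leq\mmse(X_1|U,Y_1).\label{e:d1}
\end{align}
By the choice of $a_1$ and $a_2$,
\begin{equation}\label{e:split}
w\cdot q(t)=\mu_2\Big[r_1+r_2+\frac{a_1d_1+a_2d_2}{2}\Big]+(\mu_1-\mu_2)\Big[r_1+\frac{a_1d_1}{2}\Big].
\end{equation}
Integrate (\ref{e:split}) with respect to $\nu$. For the first bracket, use (\ref{e:r12}) and Lemma \ref{l:gauss} for the pair $(X_1,X_2)$, with $W=W_1$. For the second, use (\ref{e:r1}), (\ref{e:d1}) and Lemma \ref{l:gauss} for $X_1$ alone, again with $W=W_1$, noting that $I(X_1;W_1|U)\leq J$. The result is
\begin{align*}
\int w\cdot q(t)\,\nu(dt)
&\leq\mu_2\Big[I(X_2;U)+J+\frac{\alpha}{2}(a_1D_1+a_2D_2)+2c(\alpha)\Big]\\
&\qquad+(\mu_1-\mu_2)\Big[J+\frac{\alpha}{2}a_1D_1+c(\alpha)\Big]\\
&=\mu_2I(X_2;U)+\mu_1J+(\mu_1+\mu_2)c(\alpha)+\alpha(\lambda_1D_1+\lambda_2D_2)\\
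&\leq w\cdot p,
\end{align*}
where the last step is (\ref{e:weighted}). Thus $w\cdot q(t)\leq w\cdot p$ for some $t$, and so $p\in\Rin$.

The other inclusions in (\ref{e:sandwich}) come from Lemma \ref{l:BT}. Taking $\tau=2.4$ in (\ref{e:c}) gives $c(1)<0.2694$ nat, which is less than $0.389$ bit. Taking $\tau=\alpha$ gives the last assertion.
\end{proof}

\section{A Joint Bound on the Rate and the Estimation Error}

In \cite{Ziv,Zamir}, the rate and the distortion of the test channel are bounded separately. For Gaussian noise, the distortion is proportional to the derivative of the rate, so the two bounds cannot both be tight over a range of noise levels. The measure $\nu$ is chosen to exploit this.

We use the I-MMSE relation of Guo, Shamai and Verd\'u \cite{GSV}. If a random vector $B$ has a finite second moment and $N$ is an independent standard Gaussian vector, then
\begin{equation}\label{e:immse}
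I(B;\sqrt t\,B+N)=\frac12\int_0^t\mmse(B|\sqrt s\,B+N)\,ds.
\end{equation}
This relation was applied to additive Gaussian test channels at low rates by {\O}stergaard and Zamir \cite{OZ}.

\begin{proof}[Proof of Lemma \ref{l:gauss}]
Apply (\ref{e:immse}) to the conditional law of $(\sqrt{a_i}X_i)_{i=1}^k$ given $U$, and average over $U$. By Tonelli's theorem, $F(t)=\frac12\int_0^tG(s)\,ds$. Hence $F$ is absolutely continuous, and almost everywhere
\[
\frac{d}{dt}\big[e^{t-\tau}F(t)\big]=e^{t-\tau}\Big[F(t)+\frac12G(t)\Big].
\]
It follows that
\begin{align}
\int\Big[F+\frac12G\Big]d\nu
&=e^{1-\tau}\Big[F(1)+\frac12G(1)\Big]+F(\tau)-e^{1-\tau}F(1)\nonumber\\
&\leq F(\tau)+\frac k2e^{1-\tau}.\label{e:telescope}
\end{align}
Here we used $G(1)\leq k$, which holds because $Y_i(1)/\sqrt{a_i}$ estimates $X_i$ with mean-square error $1/a_i$.

We bound $F(\tau)$ by the comparison argument of \cite{Ziv,ZF,Zamir}. With $x_i=a_i\,\mmse(X_i|U,W)$,
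\begin{align}
F(\tau)&\leq I(X;W|U)+I(X;Y(\tau)|U,W)\nonumber\\
&\leq I(X;W|U)+\sum_{i=1}^k\Big[h\big(Y_i(\tau)-\sqrt{\tau a_i}\,\E[X_i|U,W]\big)-h(N_i)\Big]\nonumber\\
&\leq I(X;W|U)+\frac12\sum_{i=1}^k\ln(1+\tau x_i).\label{e:compare}
\end{align}
The first line is the chain rule. The second holds because conditioning reduces entropy, and the third because the Gaussian law maximizes entropy for a given variance. Finally, the inequality $\ln y\leq y-1$, at $y=\alpha(1+\tau x_i)/\tau$, gives
\[
\ln(1+\tau x_i)\leq\alpha x_i+\ln\frac{\tau}{\alpha}-1+\frac{\alpha}{\tau}.
\]
Together with (\ref{e:telescope}) and (\ref{e:compare}), this proves (\ref{e:gauss}).
\end{proof}

\section{Improving the Universal Bounds on the Sum Rate}

We now turn to the universal setting of \cite{RM}, with any number $K$ of users. Let $\mathcal P_A$ be the class of all memoryless sources supported on $[-A,A]^K$. The terminals share randomness that is independent of the source, as they do in dithering.

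Every finite test-channel system can be implemented universally on $\mathcal P_A$. Specifically, Lemma \ref{l:code} in Appendix A gives, for each rate vector, one sequence of codes that attains the distortions $\mmse(X_i|V,Q)$ for every source in $\mathcal P_A$ for which (\ref{e:in}) holds strictly. The least sum rate allowed by (\ref{e:in}) is $I(X;V|Q)$, attained at $R_i=I(X_i;V_i|V_1,\ldots,V_{i-1},Q)$. It remains to choose the system without knowing the source.

Our benchmark is the rate-distortion function of one encoder that sees all the sources,
\[
R_X(D)=\inf\big\{I(X;W):\ \E(X_i-W_i)^2\leq D_i,\ i=1,\ldots,K\big\}.
\]
By the ordinary converse, $\sum_iR_i\geq R_X(D)$ for all $(R,D)\in\Rs$. As in Section 4 of \cite{RM}, the scheme is designed for distortions $D_i$, and the comparison is made at the distortions $D_i^*$ that it attains after estimation.

\begin{theorem}\label{t:univ}
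Fix $K$ and positive numbers $A,\alpha,\epsilon,D_1,\ldots,D_K$. There is a finite test-channel system, depending only on these parameters, such that for every source in $\mathcal P_A$ the distortions $D_i^*=\mmse(X_i|V,Q)$ satisfy $D_i^*\leq D_i+\epsilon$, and
\begin{equation}\label{e:univ}
I(X;V|Q)\leq R_X(D^*/\alpha)+Kc(\alpha)+\epsilon.
\end{equation}
\end{theorem}

For $\alpha=1$ and small $\epsilon$, the redundancy is below 0.389 bit per user. For $\alpha=1+\ln K$, the term $Kc(\alpha)$ is at most half a nat, whatever the number of users.

\begin{proof}[Proof of Theorem \ref{t:univ}]
Use the notation of Lemma \ref{l:gauss}, with $k=K$, $a_i=1/D_i$ and constant $U$. We construct a system with $D_i^*\leq D_i+\epsilon$ and
\begin{equation}\label{e:goal}
I(X;V|Q)+\frac12\sum_ia_iD_i^*\leq\int\Big[F+\frac12G\Big]d\nu+\epsilon.
\end{equation}
This is enough. Indeed, apply (\ref{e:gauss}) to any $W$ with $\E(X_i-W_i)^2\leq D_i^*/\alpha$ for all $i$. The distortion terms cancel, and the infimum over $W$ gives (\ref{e:univ}).

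Draw $t$ from $\nu$, and let $Q$ be $t$ rounded up to a multiple of $\epsilon/K$. The function $G$ is nonincreasing, so $G\leq K$ and $F'\leq K/2$ on $[1,\infty)$. Therefore
\begin{equation}\label{e:round}
\E\Big[F(Q)+\frac12G(Q)\Big]\leq\int\Big[F+\frac12G\Big]d\nu+\frac{\epsilon}{2},
\qquad \mmse(X_i|Y(Q),Q)\leq D_i.
\end{equation}
Let $g_{i,t}(y)=\E[X_i|Y(t)=y]$. Then $|g_{i,t}|\leq A$, and differentiation of Bayes' formula gives
\[
\Big|\frac{\partial g_{i,t}}{\partial y_j}(y)\Big|=\sqrt{ta_j}\,\big|\mathrm{Cov}(X_i,X_j|Y(t)=y)\big|\leq\sqrt{ta_j}\,A^2.
\]
For $t$ in the finite range of $Q$, these functions thus have a common Lipschitz constant $\Lambda$ that does not depend on the source. Consequently, any random vector $Y'$ satisfies
\begin{equation}\label{e:lip}
\E\big(X_i-g_{i,t}(Y')\big)^2\leq\mmse(X_i|Y(t))+4A\Lambda\,\E\|Y'-Y(t)\|.
\end{equation}
Let $V_i$ be the point nearest to $Y_i(Q)$ in a finite grid. By data processing, $I(X;V|Q)\leq\E F(Q)$. A sufficiently wide and fine grid makes $\E\|V-Y(Q)\|$ arbitrarily small, uniformly on $\mathcal P_A$. Now (\ref{e:round}) and (\ref{e:lip}) give both (\ref{e:goal}) and $D_i^*\leq D_i+\epsilon$.
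\end{proof}

The codes for this system use vector quantization. Part of the gain survives with Ziv's scalar quantizer, if an orthogonal transform is used to make its noise nearly Gaussian. A similar use of a transform, applied to the source, appears in \cite{SAAW}.

Let $\ell$ be a power of two, and let $\Omega$ be an orthogonal $\ell\times\ell$ Hadamard matrix, with entries $\pm\ell^{-1/2}$. Let $\mathcal Q$ round each coordinate to the nearest multiple of $\sqrt{12}$. With $a_i$ and $Q$ as in the last proof, user $i$ maps a block $X_i^\ell$ of $\ell$ samples to
\begin{equation}\label{e:scalar}
V_i=\mathcal Q\big(\sqrt{Qa_i}\,\Omega X_i^\ell+Z_i\big).
\end{equation}
The $K\ell$ coordinates of the dither $Z$ are independent. Each is uniform on the midpoints of $L$ equal subintervals of $[-\sqrt3,\sqrt3]$. On $\mathcal P_A$, this is a finite test-channel system for blocks, with time-sharing variable $(Q,Z)$. Its channels are deterministic, so the encoders of Lemma \ref{l:code} reduce to (\ref{e:scalar}) followed by Slepian-Wolf binning, apart from a training prefix of vanishing rate.

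\begin{theorem}\label{t:scalar}
For the parameters of Theorem \ref{t:univ}, there are $\ell$ and $L$ such that, for every source in $\mathcal P_A$, the distortions $D_i^*=\ell^{-1}\mmse(X_i^\ell|V,Q,Z)$ of (\ref{e:scalar}) satisfy $D_i^*\leq D_i+\epsilon$, and
\[
\frac1\ell H(V|Q,Z)\leq R_X(D^*/\alpha)+K\Big[c(\alpha)+\frac12\ln\frac{\pi e}{6}\Big]+\epsilon.
\]
For $\alpha=1$, the bracket is less than $0.644$ bit.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:scalar}]
First replace $Z$ by a dither $\bar Z$ with independent coordinates uniform on $[-\sqrt3,\sqrt3]$, and call the outputs $\bar V$. Condition on $Q=t$. We use two standard properties of dithered quantization \cite{Ziv,ZF}. The $K\ell$ quantization errors are independent, uniform on $[-\sqrt3,\sqrt3]$, and independent of the source. Also,
\begin{equation}\label{e:ZF}
H(\bar V|\bar Z)=h(\bar V-\bar Z)-K\ell\ln\sqrt{12}.
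\end{equation}
Apply $\Omega^{T}$ to each $\bar V_i-\bar Z_i$. At each of the $\ell$ times, the source vector and the $K$ resulting values have the joint law of $(X,Y')$, where
\[
Y_i'=\sqrt{ta_i}\,X_i+N_i'.
\]
Here the $N_i'$ are independent of each other and of $X$, and each is a normalized sum of $\ell$ independent uniform variables, with mean zero and variance one. Orthogonal maps preserve differential entropy, so $h(\bar V-\bar Z)\leq\ell\,h(Y')$.

By the central limit theorem and uniform integrability, $N'$ and $N$ can be coupled, independently of $X$, so that $\E\|N'-N\|\to0$ as $\ell\to\infty$. Let $p_t$ be the density of $Y(t)$. We can write $-\ln p_t(y)=\frac12\|y\|^2+\psi(y)$, where $\partial\psi/\partial y_i=-\sqrt{ta_i}\,g_{i,t}(y)$. Thus $\psi$ is Lipschitz, uniformly on $\mathcal P_A$. Since $\E\|Y'\|^2=\E\|Y(t)\|^2$,
\[
h(Y')\leq-\E\ln p_t(Y')=h(Y(t))+o(1)=F(t)+\frac K2\ln(2\pi e)+o(1).
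\]
Averaging over $Q$ and using (\ref{e:ZF}), we obtain
\begin{equation}\label{e:scalarrate}
\frac1\ell H(\bar V|Q,\bar Z)\leq\E F(Q)+\frac K2\ln\frac{\pi e}{6}+o(1).
\end{equation}
By (\ref{e:lip}), applying $g_{i,Q}$ at each time gives a distortion of at most $\mmse(X_i|Y(Q),Q)+o(1)$. Both $o(1)$ terms are uniform on $\mathcal P_A$.

Now fix a large $\ell$, and obtain $Z$ by moving each coordinate of $\bar Z$ to the midpoint of its subinterval. For any input, each quantizer output changes with probability at most $1/L$, and then by one step. The alphabet of $V$ lies in a finite set that depends neither on $L$ nor on the source. By Fano's inequality, $H(V|\bar V)\to0$ uniformly as $L\to\infty$, and
\[
H(V|Q,Z)=H(V|Q,\bar Z)\leq H(\bar V|Q,\bar Z)+H(V|\bar V).
\]
Also $\E\|(V-Z)-(\bar V-\bar Z)\|\to0$ uniformly, so (\ref{e:lip}) controls the change in the distortions.

Combining these estimates with (\ref{e:round}) and (\ref{e:scalarrate}), we get $D_i^*\leq D_i+\epsilon$ and
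\[
\frac1\ell H(V|Q,Z)+\frac12\sum_ia_iD_i^*\leq\int\Big[F+\frac12G\Big]d\nu+\frac K2\ln\frac{\pi e}{6}+\epsilon.
\]
Lemma \ref{l:gauss} now finishes the proof, as it did after (\ref{e:goal}). The numerical claim follows from $c(1)<0.3887$ bit and $\frac12\log_2(\pi e/6)<0.2547$.
\end{proof}

\section{Limits of the Constant-Gap Property}

Theorem \ref{t:main} lets the encoders depend on the source, and it treats two users. Neither restriction can be removed, even at the price of a larger constant and larger distortions.

\begin{theorem}\label{t:nouniv}
For all $C,\alpha>0$ there are two bounded source pairs, with joint densities and the same marginals, and a point $(R_1,R_2,1,1)$ achievable for each, with the following property. No single sequence of encoder pairs attains $(R_1+C,R_2+C,\alpha,\alpha)$ for both sources, even with common randomness and a decoder that knows the source distribution.
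\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:nouniv}]
Let $B_1,B_2$ be uniform on $\{0,\ldots,M-1\}$, and let $\eta_1,\eta_2$ be uniform on $[0,1)$, all independent. For $s\in\{1,2\}$, source number $s$ is
\[
X_1=B_s+\eta_1,\qquad X_2=\frac{B_1}{M}+\frac{B_2+\eta_2}{M^2}.
\]
The point $(0,\ln M,1,1)$ is achievable, since user 2 can send $B_s$ and $X_2\in[0,1)$.

Suppose that the same encoders attain $(C,\ln M+C,\alpha,\alpha)$ for both sources, with common randomness $\Theta$. The law of $(\mathbf B_1,\mathbf B_2,T_2,\Theta)$ does not depend on $s$. By the independence of $\mathbf B_1$, $\mathbf B_2$ and $\Theta$,
\[
I(\mathbf B_1;T_2|\Theta)+I(\mathbf B_2;T_2|\Theta)\leq H(T_2)\leq n(\ln M+C)+o(n).
\]
Choose the source $s$ whose term is smaller. For this source, $I(\mathbf X_1;T_2|\Theta)=I(\mathbf B_s;T_2|\Theta)$. Since $h(X_1)=\ln M$, the maximum-entropy bound gives
\[
n\Big[\ln M-\frac12\ln(2\pi e\alpha)\Big]-o(n)\leq I(\mathbf X_1;T_1,T_2|\Theta)\leq nC+\frac n2(\ln M+C)+o(n).
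\]
Hence $\ln M\leq3C+\ln(2\pi e\alpha)$, which is false for large $M$.
\end{proof}

In particular, the guarantee of \cite{RM} for the dithered scheme does not extend to the whole boundary. The next example is based on the linear codes of K\"orner and Marton \cite{KM}.

\begin{theorem}\label{t:three}
For all $C,\alpha>0$ there are three bounded sources and a point $(R,D)\in\Rs$ such that $(R_1+C,R_2+C,R_3+C,\alpha D)\notin\Rin$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:three}]
Let $M$ be a power of two, and label the field with $M$ elements by $0,\ldots,M-1$. Let $B_1,E'$ be uniform on this field and let $\beta$ be Bernoulli$(1/4)$, all independent. Put $E=\beta E'$ and $B_2=B_1\oplus E$. The real-valued sources are
\[
X_1=B_1/M,\qquad X_2=B_2/M,\qquad X_3=E.
\]
We have $H(E)\leq\rho$, where $\rho=\frac14\ln M+\ln2$. A memoryless source over a finite field can be compressed by linear maps, with vanishing error probability, at any rate above its entropy. As in \cite{KM}, users 1 and 2 apply the same map, and the decoder recovers $\mathbf E$ from the sum of their messages. Since $X_1,X_2\in[0,1)$, the point $(\rho,\rho,0,1,1,1)$ is achievable.

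Now take a finite test-channel system and a point $(R,D)$ that satisfies its constraints. An integer-valued variable of variance $d$ has entropy at most $\kappa(d)=\frac12\ln\big(2\pi e(d+\frac1{12})\big)$, as one sees by adding independent uniform noise. By Jensen's inequality, $H(E|V,Q)\leq\kappa(D_3)$. Therefore
\begin{align*}
R_3+\kappa(D_3)&\geq H(E|V_1,V_2,Q)\geq H(E|V_1,B_2,Q,\beta)\\
&\geq\tfrac14H(B_1|V_1,Q)\geq\tfrac14(\ln M-R_1-R_2-R_3).
\end{align*}
The first inequality is (\ref{e:in}) for $S=\{3\}$. The second holds because $V_2$ is generated from $(B_2,Q)$. The third holds because, given $\beta=1$, the triple $(B_1,V_1,Q)$ keeps its law and is independent of $B_2$. The fourth follows from $I(B_1;V_1|Q)\leq I(X;V|Q)\leq R_1+R_2+R_3$.

By continuity, the resulting inequality holds throughout $\Rin$. At the point $(\rho+C,\rho+C,C,\alpha,\alpha,\alpha)$ it reads $\ln M\leq14C+4\ln2+8\kappa(\alpha)$, which is false for large $M$.
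\end{proof}

\section*{Appendix A - Universal Quantization and Binning}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

This appendix gives the form of the Berger-Tung coding theorem used above. It combines two known tools: selection of codewords by exponential variables, due to Li and El Gamal \cite{LE} and applied to distributed coding by Li and Anantharam \cite{LA}, and minimum-entropy decoding \cite{CK}. Source letters may be vectors of a fixed dimension.

\begin{lemma}\label{l:code}
Fix a finite test-channel system and positive rates $R_1,\ldots,R_K$.

(a) For a known source of finite variance that satisfies (\ref{e:in}) strictly, the rates $R_i$ and distortions $\mmse(X_i|V,Q)$ are achievable.

(b) For every $A$, there is one sequence of codes with common randomness, whose rates tend to $R_i$, such that the distortions tend to $\mmse(X_i|V,Q)$ for every source that is bounded by $A$ and satisfies (\ref{e:in}) strictly.
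\end{lemma}

\begin{proof}
We first convey the outputs of the test channels, without using the source distribution.
\begin{itemize}
\item \emph{Common randomness:} Draw an i.i.d.\ sequence $\mathbf Q$. For each user $i$ and each sequence $\mathbf v$ over the alphabet of $V_i$, draw a unit exponential variable $\xi_i(\mathbf v)$ and a uniform bin index in $\{1,\ldots,\lceil e^{nR_i}\rceil\}$. All these draws are independent.
\item \emph{Encoding:} Let $p_i(\mathbf v)=\prod_{j=1}^nP_{V_i|X_i,Q}(v_j|X_{i,j},Q_j)$. User $i$ selects the sequence $\mathbf V_i$ that minimizes $\xi_i(\mathbf v)/p_i(\mathbf v)$. It sends the bin index of $\mathbf V_i$ and the integer $s_i=\min\{n^2,\lfloor-\ln p_i(\mathbf V_i)\rfloor\}$, which costs $O(\ln n)$ nats.
\item \emph{Decoding:} Call $\mathbf v$ admissible for user $i$ if it lies in the received bin and $\xi_i(\mathbf v)\leq ne^{-s_i}$. Among the $K$-tuples of admissible sequences, choose one whose empirical joint entropy with $\mathbf Q$ is least.
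\end{itemize}

Let $\Gamma_i$ be the minimum value found by user $i$. We use elementary properties of independent exponential variables. Given $(\mathbf X,\mathbf Q)$, the sequence $\mathbf V_i$ has law $p_i$, and $\Gamma_i$ is an independent unit exponential. Given also $(\mathbf V_i,\Gamma_i)$, every other $\xi_i(\mathbf v)$ is distributed as $\Gamma_ip_i(\mathbf v)$ plus a unit exponential.

It follows that $(\mathbf X,\mathbf Q,\mathbf V)$ is i.i.d.\ with the law of the system, and that $\mathbf V_i$ is admissible unless $\Gamma_i>n$. Moreover, given $(\mathbf X,\mathbf Q,\mathbf V,\Gamma)$, a sequence $\mathbf v\neq\mathbf V_i$ is admissible with probability at most $ne^{-s_i-nR_i}$, and such events are independent for different users.

Let $m$ be the alphabet size of $(V,Q)$, and let $\hat H$ denote empirical entropies of $(\mathbf V,\mathbf Q)$. Consider the tuples that differ from $\mathbf V$ exactly for the users in $S$, and whose empirical joint entropy with $\mathbf Q$ is no larger than that of $\mathbf V$. By the method of types, there are at most $(n+1)^m\exp\{n\hat H(V_S|V_{S^c},Q)\}$ of them. When all $\Gamma_i\leq n$, the conditional error probability is therefore at most
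\begin{equation}\label{e:union}
n^K(n+1)^m\sum_{S\neq\emptyset}\exp\Big\{n\hat H(V_S|V_{S^c},Q)-\sum_{i\in S}(s_i+nR_i)\Big\}.
\end{equation}
By the law of large numbers, $s_i/n\to H(V_i|X_i,Q)$ in probability. Each exponent in (\ref{e:union}), divided by $n$, thus converges in probability to
\[
I(X_S;V_S|V_{S^c},Q)-\sum_{i\in S}R_i<0.
\]
Conditional probabilities are bounded by one, so the error probability tends to zero.

For (a), the decoder applies $\gamma_i(v,q)=\E[X_i|V=v,Q=q]$ letter by letter, with $\gamma_i=0$ on pairs of probability zero. These functions take finitely many values, and the variables $\|\mathbf X_i\|^2/n$ are uniformly integrable. Decoding errors hence contribute $o(1)$ to the expected distortions. By the law of large numbers, the empirical distortions converge in $L^1$ to $\mmse(X_i|V,Q)$. For each $n$, fix a realization of the common randomness for which the sum of the $K$ conditional $L^1$ deviations is at most its mean. This gives deterministic codes.

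For (b), each user also sends its first $\lceil\sqrt n\rceil$ letters to accuracy $1/n$, at a cost of $O(\sqrt n\ln n)$ nats. The decoder replaces $\gamma_i(v,q)$ by the average of these letters over the positions where it decoded $(v,q)$, or by zero if there are none. For each pair of positive probability, this average converges in probability to $\gamma_i(v,q)$. All the quantities are bounded, so the limiting distortions are unchanged.
\end{proof}

\section*{Appendix B - Proof of Lemma \ref{l:BT}}

The inclusion $\Rin\subseteq\Rs$ follows from Lemma \ref{l:code}(a), since $\Rs$ is closed.

For the outer bound, take a code with messages $T_1,T_2$. Write $X^{(j)}$ for the source pair at time $j$, and $X^{(<j)}$ for the earlier pairs. Let $\sigma$ be an independent uniform time index, and put
\[
X=X^{(\sigma)},\qquad W_i=(T_i,X^{(<\sigma)},\sigma).
\]
The variable $W_i$ is a function of $X_i$, of $\sigma$, and of the pairs at the other times. The last two are jointly independent of $X$, so both Markov chains hold. By the chain rule and memorylessness,
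\begin{align*}
\ln M_1&\geq I(\mathbf X;T_1|T_2)=\sum_{j=1}^nI(X^{(j)};T_1|T_2,X^{(<j)})=nI(X;W_1|W_2),\\
\ln(M_1M_2)&\geq I(\mathbf X;T_1,T_2)=\sum_{j=1}^nI(X^{(j)};T_1,T_2,X^{(<j)})=nI(X;W_1,W_2).
\end{align*}
The bound on $M_2$ is symmetric. The reproductions at time $\sigma$ are functions of $(W_1,W_2)$. Thus the rates and distortions of the code satisfy (\ref{e:out}), and letting $\delta\to0$ gives $\Rs\subseteq\Rout$.

It remains to prove (\ref{e:corner}). For a finite system, its two rates add up to $I(X;V)$, and $I(X_2;V_2)\geq I(X_2;V_2|V_1)$, so (\ref{e:in}) holds. For a general system, quantize each $V_i$ by increasing finite partitions that generate its Borel $\sigma$-field. Along such partitions, $I(X_1;V_1)$, $I(X_2;V_2)$ and $I(V_1;V_2)$ converge to their unquantized values \cite{Gray}, which are finite. Hence so does $I(X_1;V_1|V_2)=I(X_1;V_1)-I(V_1;V_2)$. The estimation errors converge by the $L^2$ martingale convergence theorem. Since $\Rin$ is closed, it contains the point (\ref{e:corner}). \qed

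\end{document}
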